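# Generating Minimal Solutions to AND-OR Systems of Inequalities: Two Oracle Matroids are Easier than Three

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Boros, Elbassioni, Gurvich and Khachiyan generate the minimal solutions of AND-OR systems of bounded ∨-degree in incremental quasi-polynomial time. We ask how far this can be improved towards polynomial delay.

For rank inequalities of matroids given by oracles we obtain exact, unconditional bounds. If the longest clause of a fixed formula has $w$ atoms, the worst-case number of queries for $k$ solutions is $k^{\max\{1,w-1\}}$, up to a factor polynomial in the size of the ground set. For the disjunction of a fixed number $m$ of inequalities, the optimal running time is $k^{\max\{1,m-1\}}$ in the same sense. Thus polynomial delay is possible for two oracle matroids and impossible for three.

For explicit graphic matroids the exponent still grows linearly in $m$, provided that satisfiability of branching programs needs exponential time. For any fixed formula in $m$ linear inequalities we achieve exponent $\lceil m/2\rceil$. Polynomial delay for a disjunction of four linear inequalities would give a randomized $2^{3N/7}\mathrm{poly}$ algorithm for Subset Sum with $N$ items.

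## 1 Introduction

Let $r_1,\dots,r_m$ be the rank functions of matroids on a common set $V$ of $n$ elements, and let $t_1,\dots,t_m$ be non-negative integers. They define the monotone inequalities

$$r_i(X)\ge t_i,\qquad i=1,\dots,m. \tag{1}$$

Given a monotone $\vee,\wedge$-formula $\phi(Y_1,\dots,Y_m)$, call $X\subseteq V$ *feasible* if the truth values of (1) at $X$ satisfy $\phi$. Let $\mathcal F_\phi$ be the family of minimal feasible sets. We study its generation when

(P1) $\phi=Y_1\wedge\dots\wedge Y_m$,

(P2) $\phi=Y_1\vee\dots\vee Y_m$,

(P3) $\phi$ is arbitrary.

For fixed $m$, Lawler, Lenstra and Rinnooy Kan [13] solve (P1) in polynomial time per solution. Boros, Elbassioni, Gurvich and Khachiyan [2] solve (P3) in incremental quasi-polynomial time when the ∨-degree is bounded. They do so for linear, transversal and polymatroid inequalities (the last with small thresholds), and (P2) for matroids is one of their applications.

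The estimates in [2] are added at conjunctions and multiplied at disjunctions. This leaves open whether the multiplication is forced by the problem or only by the method. We show that, for matroids given by rank oracles, all but one of the factors are forced.

Say that an algorithm has *exponent* $e$ if, for every $k\ge1$, within $k^e\,\mathrm{poly}(L)$ steps it has either output $k$ distinct minimal solutions, or output all of them and stopped. Here $L$ is the input size, with $L=n$ for oracles, and the polynomial may depend on $\phi$. Polynomial delay implies exponent 1. The *query exponent* is defined in the same way, counting only rank queries.

The *clauses* of $\phi$ are those of its irredundant conjunctive normal form, viewed as subsets of $[m]$. The *width* of $\phi$ is the size of a largest clause. It is at most the ∨-degree of [2].

**Theorem 1** *Let $\phi$ have width $w$, and let the matroids be given by rank oracles.*

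*(i) One can generate $k$ members of $\mathcal F_\phi$, or all of them if there are fewer, with $O(mn^2k+m(mnk+1)^{w-1})$ queries.*

*(ii) If $w\ge3$, then for infinitely many $n$ there is a system with $K\ge2^{n/(2w)}$ minimal solutions on which every deterministic algorithm for generating $\mathcal F_\phi$ makes at least $(K/n)^{w-1}$ queries. A randomized algorithm with error at most $1/3$ makes at least a third as many in expectation.*

*The least query exponent for $\phi$ is exactly $\max\{1,w-1\}$.*

Part (i) does not bound the computation between queries. For disjunctions we also match the lower bound in running time.

**Theorem 2** *For fixed $m$ and matroids given by rank oracles, (P2) can be solved with delay $(k+1)^{\max\{0,m-2\}}n^{O(m)}$ after the $k$th output. Its least exponent is exactly $\max\{1,m-1\}$. In particular, it admits polynomial delay if and only if $m\le2$.*

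Since $K$ is exponential in Theorem 1(ii), even delay $2^{o(n)}$ is impossible for three oracle matroids. For explicit input we prove a reduction.

**Theorem 3** *Fix $m\ge2$, and suppose that (P2) has exponent $e$ for $m$ graphic matroids given by graphs, with arbitrary thresholds. Then, for every $\varepsilon>0$, satisfiability of deterministic branching programs with $N$ variables and $S$ nodes can be decided in time $2^{(e/(m-1)+\varepsilon)N}\mathrm{poly}(S+N)$.*

The closest earlier lower bounds concern the gap between polynomial delay and incremental polynomial time. Capelli and Strozecki [4] separated these classes under the Exponential Time Hypothesis (ETH), using padded satisfiability problems. Mary [14], building on Kobayashi, Kurita and Wasa [12], gave a natural example under the strong form of ETH. He showed that generating minimal transversals in dimension $r\ge4$ then needs exponent at least $\lfloor r/2\rfloor$, whereas the upper bound is $r+O(1)$.

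Theorem 2 gives an exact exponent with no hypothesis, in the oracle model. Theorem 3 gives a natural explicit example under a hypothesis that ETH implies (see Section 4). The weaker hypothesis matters, since a recent preprint [19] announces a refutation of the counting version of ETH. None of our results assumes ETH.

## 2 Our approach and further results

As noted in [2], an algorithm that only tests feasibility must visit all maximal infeasible sets. There can be about $K^w$ of these. This argument does not apply once the inequalities can be evaluated separately. A maximal infeasible set is an intersection of at most $w$ flats, and if all the flats for a clause are known, their intersection needs no query.

We shall see that an infeasible set needs a query of its own only when it is cut out by at most $w-1$ known flats. In that case the remaining matroid of the clause may hide a basis there. Our example provides about $K^{w-1}$ such hiding places.

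Hiding one set in a paving matroid is a classical source of oracle bounds [10]; see also [6]. The additional difficulty here is to keep the number of solutions far below the number of hiding places. We use the constant weight codes of Graham and Sloane [7] and the following standard fact (see, e.g., [11]).

**Proposition 1** *Let $2\le\rho<|E|$, and let $\mathcal H$ be a family of $\rho$-subsets of $E$, any two of which share at most $\rho-2$ elements. Put $r_{\mathcal H}(X)=\rho-1$ for $X\in\mathcal H$, and $r_{\mathcal H}(X)=\min\{|X|,\rho\}$ for all other $X\subseteq E$. Then $r_{\mathcal H}$ is the rank function of a matroid.*

**Proof of the lower bounds in Theorem 1.** Let $\{1,\dots,w\}$ be a clause, and put $t_i=0$ for $i>w$. Every other clause contains an index $i>w$, so $\phi$ reduces to $Y_1\vee\dots\vee Y_w$.

Assume first that $w\ge3$. Let $p=w-1$ and $s\ge2$. Let $V$ be the disjoint union of $p$ copies $V_1,\dots,V_p$ of $\mathbb Z_{2s}$, so that $n=2sp$. Classify the $s$-subsets of $V_i$ by their sum modulo $2s$, and let $\mathcal H_i$ be a largest class, of size $h$.

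Exchanging one element changes the sum. Hence two members of $\mathcal H_i$ share at most $s-2$ elements, and in particular $hs\le\binom{2s}{s-1}$. Therefore

$$\frac1{2s}\binom{2s}{s}\le h\le\frac12\binom{2s}{s}. \tag{2}$$

The family

$$\mathcal P=\{H_1\cup\dots\cup H_p\mid H_i\in\mathcal H_i\}$$

consists of $h^p$ sets of size $ps$, any two of which share at most $ps-2$ elements. By Proposition 1, the following disjunction $\Sigma$ consists of rank inequalities:

$$\bigvee_{i=1}^p\big(r_{\mathcal H_i}(X\cap V_i)\ge s\big)\ \vee\ \big(r_{\mathcal P}(X)\ge ps\big).$$

Suppose that $X$ violates the first $p$ inequalities. Then $|X\cap V_i|\le s$ for all $i$, with equality only if $X\cap V_i\in\mathcal H_i$. So either $|X|<ps$ or $X\in\mathcal P$, and in both cases $X$ violates the last inequality too.

The minimal solutions of $\Sigma$ are thus the bases of the first $p$ matroids. Their number is $K=p\big(\binom{2s}{s}-h\big)$, and (2) gives $2^s\le K\le nh$.

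For $Z\in\mathcal P$, obtain $\Sigma_Z$ from $\Sigma$ by replacing $\mathcal P$ with $\mathcal P\setminus\{Z\}$. The set $Z$ is a minimal solution of $\Sigma_Z$ but not of $\Sigma$. Yet the two systems differ in a single oracle value, the last rank function at $Z$. A deterministic algorithm run on $\Sigma$ must therefore query every $Z\in\mathcal P$. This takes $h^p\ge(K/n)^{w-1}$ queries.

Now run a randomized algorithm on $\Sigma$. The probability that it gives the correct list without querying $Z$ is at most its error on $\Sigma_Z$. So it queries each $Z$ with probability at least $1/3$, which completes (ii).

If $w\le2$, let all inequalities of the clause be $r(X)\ge s$ for the uniform matroid of rank $s$ on $2s$ elements. By Proposition 1, any one basis can be made dependent without changing any other rank. So every solution must be queried, and the query exponent is at least 1. □

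We turn to the linear systems that motivated [2]:

$$a_ix\ge t_i,\quad i=1,\dots,m,\qquad x\in\mathcal C=\{x\in\mathbb Z^n\mid 0\le x\le c\}. \tag{3}$$

The data are non-negative integers written in binary, and coordinates of $c$ may be infinite. For binary variables, the disjunction of (3) is solvable in incremental polynomial time when $m$ is fixed, and is NP-hard otherwise [3]. Here we can go below the matroid exponent.

**Theorem 4** *For every fixed formula in $m$ linear inequalities (3), the minimal solutions can be generated with delay $(k+1)^{\lceil m/2\rceil-1}L^{O(m)}$ after the $k$th output. In particular, two inequalities admit polynomial delay.*

**Theorem 5** *Let $d\ge2$, and consider (3) with binary variables.*

*(a) If $(Y_0\wedge Y_1)\vee Y_2\vee\dots\vee Y_d$ has exponent $e$, then Subset Sum with $N$ items and input size $L$ can be solved in time $2^{eN/d}\mathrm{poly}(L)$.*

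*(b) If the disjunction of $d^2-d+1$ inequalities has exponent $e$, a randomized algorithm achieves the same bound. If the disjunction of four inequalities has exponent $e$, a randomized algorithm achieves $2^{3eN/7}\mathrm{poly}(L)$.*

For comparison, the classical bound for Subset Sum is $2^{N/2}$ [9], and the best worst-case bound known to us is the randomized $2^{0.49N}$ of [15]. If Subset Sum needs randomized time $2^{\Omega(N)}$, then the least exponent in (a) is $\Theta(d)$. Under the same assumption, the least exponent for a disjunction of $m$ inequalities is $\Omega(\sqrt m)$.

The next section contains the remaining proofs. All our algorithms store the solutions they have found, so they do not run in polynomial space.

## 3 Main lemmas

### Flats spanned by known solutions

Write $\mathrm{cl}_i$ for closure in the $i$th matroid. For $\mathcal X\subseteq\mathcal F_\phi$, let $\mathcal I(\mathcal X)$ be the family of maximal sets containing no member of $\mathcal X$, and put

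$$\mathcal G_i=\{\mathrm{cl}_i(X-u)\mid X\in\mathcal X,\ u\in X,\ r_i(X-u)=t_i-1\}.$$

Call $W$ *certified* if there is a clause $Q$ such that, for every $i\in Q$, some member of $\mathcal G_i$ contains $W$. Certified sets are infeasible. An empty intersection of flats is understood to be $V$.

**Lemma 1** *If $W\in\mathcal I(\mathcal X)$ is infeasible but not certified, then $W$ is the intersection of at most $w-1$ members of $\mathcal G_1\cup\dots\cup\mathcal G_m$.*

**Proof.** Let $Q$ be a clause that is false at $W$, and let $Q'=\{i\in Q\mid \mathrm{cl}_i(W)\in\mathcal G_i\}$. Since $W$ is not certified, $Q'\ne Q$.

Take $u\notin W$. By maximality of $W$, some $X\in\mathcal X$ has $u\in X$ and $X-u\subseteq W$. Since $X$ is feasible, $r_i(X)\ge t_i$ for some $i\in Q$. Then

$$t_i-1\le r_i(X-u)\le r_i(W)\le t_i-1.$$

Hence $\mathrm{cl}_i(W)=\mathrm{cl}_i(X-u)$. This flat belongs to $\mathcal G_i$ and omits $u$. It follows that $W=\bigcap_{i\in Q'}\mathrm{cl}_i(W)$. □

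**Proof of Theorem 1(i).** We modify joint generation [1, 8] so that it skips certified sets. Start with $\mathcal X=\emptyset$. While some $W\in\mathcal I(\mathcal X)$ is neither certified nor previously tested, test it with $m$ queries. Finding such a $W$ needs no queries.

If $W$ is feasible, shrink it to a minimal solution, which is necessarily new. Add this solution to $\mathcal X$ and update the families $\mathcal G_i$. This costs $O(mn^2)$ queries.

When the loop ends, all members of $\mathcal I(\mathcal X)$ are infeasible, so $\mathcal X=\mathcal F_\phi$. The families $\mathcal G_i$ only grow, and together they have at most $mnk$ members while $|\mathcal X|\le k$. By Lemma 1, at most $(mnk+1)^{w-1}$ infeasible sets are tested in that period. □

For (P2), assume that $t_1\le\dots\le t_m$. An *$i$-basis* is an independent set of size $t_i$ in the $i$th matroid. The *index* of a feasible set is the least $i$ for which it satisfies the $i$th inequality. A minimal solution of index $i$ is an $i$-basis. Conversely,

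(∗) if $U$ has index $i$, then every $i$-basis in $U$ is a minimal solution of index $i$.

Indeed, a subset of $U$ violates the inequalities before the $i$th. A proper subset of an $i$-basis is too small to satisfy any of the others.

**Lemma 2** *Let $\phi=Y_1\vee\dots\vee Y_m$, and let $\mathcal X\subseteq\mathcal F_\phi$ be closed under the following rules.*

*(E) If $X\in\mathcal X$ and $X-u+v\in\mathcal F_\phi$, then $X-u+v\in\mathcal X$.*

*(S) Let $U=H_1\cap\dots\cap H_{i-1}$, where each $H_j$ is either $V$ or $\mathrm{cl}_j(X-u)$ for some $u\in X\in\mathcal X$. If $U$ has index $i$, then the lexicographically first $i$-basis in $U$ belongs to $\mathcal X$.*

*Then $\mathcal X=\mathcal F_\phi$.*

**Proof.** Let $Z\in\mathcal F_\phi$ have index $i$. Assume inductively that $\mathcal X$ contains all minimal solutions of smaller index. Put $U_0=V$. For $j=1,\dots,i-1$ we choose $H_j\supseteq Z$ as in (S), so that $U_j=U_{j-1}\cap H_j$ violates the first $j$ inequalities.

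If $r_j(U_{j-1})<t_j$, take $H_j=V$. Otherwise $U_{j-1}$ has index $j$. Let $B$ be a maximal subset of $Z$ that is independent in the $j$th matroid. Since $j<i$, we have $|B|<t_j$. Extend $B$ to a $j$-basis $X\subseteq U_{j-1}$, and pick $u\in X\setminus B$. By (∗) and induction, $X\in\mathcal X$. The flat $H_j=\mathrm{cl}_j(X-u)$ contains $Z$ and has rank $t_j-1$, as required.

The set $U=U_{i-1}$ contains $Z$, and so has index $i$. By (S), one of its $i$-bases lies in $\mathcal X$. The $i$-bases in $U$ are the bases of a truncated matroid, so they are connected by single exchanges. By (∗) they all belong to $\mathcal F_\phi$. Rule (E) now gives $Z\in\mathcal X$. □

**Proof of Theorem 2.** Keep the solutions found so far in a trie, and those not yet output in a queue. First apply (S), for each $i$, with all $H_j=V$. Then repeatedly remove a solution $X$ from the queue and output it. Apply (E) to $X$, and apply (S) to all tuples that use $X$ and otherwise only earlier outputs. Append any new solutions to the queue.

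By (∗), only minimal solutions are produced. By Lemma 2, all of them are produced. The $k$th output causes at most $n^2$ exchanges and, for $m\ge2$, at most $m^2n(nk+1)^{m-2}$ tuples. Each takes polynomial time. This proves the delay bound, and Theorem 1 supplies the matching lower bound. □

### Branching programs as graphs

The next proof combines the grouping of variables used in [17] with the usual encoding of a deterministic computation by a forest (cf. [5]).

A branching program is an acyclic digraph with a start node and two sinks, *accept* and *reject*. Every non-sink node reads a variable and has one successor for each of its values. We may assume that the start node is not a sink.

**Proof of Theorem 3.** Fix $\delta\in(0,1)$, and put

$$p=m-1,\qquad \sigma=S+N+p,\qquad b=\lceil\delta^{-1}\log_2\sigma\rceil,\qquad s=\lceil N/(pb)\rceil.$$

After adding dummy variables, divide the variables into $p$ classes, each consisting of $s$ groups of $b$ variables. A *colour* is a group together with an assignment to its variables.

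Build a multigraph $G$ on the nodes of the program and one extra vertex $z_g$ for each group $g$. For every colour $(g,\alpha)$, add the following edges of that colour:

- an edge from $z_g$ to *accept*;
- for every node reading a variable of $g$, an edge to its successor under $\alpha$.

Finally, identify the start node with *reject*. Let $V$ be the edge set of $G$, so that $|V|\le2^b\sigma$.

Let the $m$th inequality say that $X$ connects all vertices of $G$. For $i\le p$, let $r_i(X)$ count the colours of class $i$ that occur in $X$, and put $t_i=s+1$. This $r_i$ is graphic: take a star with one bundle of parallel edges for each such colour, and make all other edges loops.

For a full assignment $a$, let $E(a)$ consist of the edges whose colours agree with $a$. Before the identification, $E(a)$ is a spanning forest with two trees, one for each sink. Hence $E(a)$ connects $G$ if and only if the program accepts $a$. Also, $E(a)$ violates the first $p$ inequalities.

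Conversely, let $X$ connect $G$ and violate the first $p$ inequalities. The vertices $z_g$ force at least one colour from each group, while each class contributes at most $s$ colours. So $X$ uses exactly one colour from each group. Thus $X\subseteq E(a)$ for some $a$, and this $a$ is accepted.

The program is therefore satisfiable if and only if some minimal solution violates the first $p$ inequalities. Every other minimal solution has $s+1$ elements, so their number is at most

$$K_0=|V|^{s+1}\le2^{(1+\delta)b(s+1)}\le2^{(1+\delta)N/p}\,\sigma^{O(1/\delta)}.$$

Asking for $K_0+1$ solutions decides satisfiability. The claim follows by choosing $\delta\le\varepsilon p/e$. □

### Cells of a linear system

In (3), no minimal solution has a coordinate larger than $\max_it_i$. So we may take $c$ finite. For every $i$, fix an ordering of the coordinates by non-increasing $a_{ij}$.

Given $\mathcal X\subseteq\mathcal F_\phi$, an *$i$-box of depth $h$* is defined as follows, with coordinates read in the $i$th ordering:

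- the first $h-1$ coordinates are fixed to a prefix of some member of $\mathcal X$ (the empty prefix is always allowed);
- the $h$th ranges over a maximal interval of values taken by no member of $\mathcal X$ with that prefix;
- the remaining coordinates are free.

For each $i$, the $i$-boxes partition $\mathcal C\setminus\mathcal X$. Adding a point to $\mathcal X$ replaces one $i$-box by at most $2n$ others.

A *cell* is a non-empty intersection $[\ell,u]$ of one $i$-box for each $i$. Call it *active* if either

(A) $\ell$ is infeasible and $u$ is feasible, or

(B) $\ell\in\mathcal F_\phi$.

**Lemma 3** *If $\mathcal X\ne\mathcal F_\phi$, there is an active cell. From any active cell, a member of $\mathcal F_\phi\setminus\mathcal X$ can be computed in polynomial time.*

**Proof.** A vector $z\in\mathcal F_\phi\setminus\mathcal X$ lies in some cell $[\ell,u]$. Then $u$ is feasible, and $\ell$ either equals $z$ or is infeasible. So this cell is active.

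Now take any active cell. In case (B), return $\ell$. In case (A), raise the coordinates from $\ell$ to $u$ one after another, using binary search. This finds a feasible $y$ and an infeasible $y-\mathbf e^j$, both in the cell. Compute a minimal solution $x\le y$, again by binary search.

As $\phi$ is monotone, some $i$ satisfies $a_ix\ge t_i>a_i(y-\mathbf e^j)$. Hence

$$a_i(y-x)<a_{ij}.$$

Let $h$ be the depth of the $i$-box of the cell. This box contains both $y$ and $y-\mathbf e^j$, so $j$ is not among its first $h-1$ coordinates. Each of its first $h$ coordinates therefore has coefficient at least $a_{ij}$, and $x$ agrees with $y$ on all of them. Thus $x$ lies in this $i$-box, and $x\notin\mathcal X$. □

We locate active cells by meeting in the middle, as in [9]. We may assume $m\ge2$. Split $[m]$ into two parts of size at most $\lceil m/2\rceil$. A *left item* is a choice of $i$-boxes for the first part with non-empty intersection $[\ell',u']$. A *right item*, with intersection $[\ell'',u'']$, is defined likewise.

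**Lemma 4** *There are $L^{O(m)}$ tests, independent of $\mathcal X$, with the following properties. Each test, in polynomial time, either discards an item or gives it a key of polynomial length. A left and a right item form an active cell if and only if some test gives them the same key.*

**Proof.** We first describe $(2n)^{O(m)}$ cases. Each consists of conditions on the separate items, and of $O(m)$ comparisons between an integer computed from the left item and one computed from the right item.

A case specifies the depths of all $m$ boxes. Let $J$ contain, for each box, its $h$th coordinate, where $h$ is its depth. Then $|J|\le m$. Outside $J$, each item either fixes a coordinate or leaves it free, as determined by the depths.

The two items intersect if and only if they agree on their commonly fixed coordinates outside $J$, and $\ell'_j\le u''_j$ and $\ell''_j\le u'_j$ for $j\in J$. The first condition is a single equality between integers encoding those coordinates.

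The case next specifies, for $j\in J$, which item attains $\ell_j=\max\{\ell'_j,\ell''_j\}$ and which attains $u_j=\min\{u'_j,u''_j\}$. This takes $2|J|$ comparisons. Every coordinate of $\ell$ and $u$ can now be read from a prescribed item. So each $a_i\ell$ and each $a_iu$ is the sum of a left term and a right term.

For (A), the case specifies truth values of all inequalities at $\ell$ and at $u$ that make $\ell$ infeasible and $u$ feasible.

For (B), it specifies for each $i$ which of the numbers $0,a_{i1},\dots,a_{in}$ are at most $a_i\ell-t_i$. There are at most $n+2$ choices for each $i$, and each is checked by at most two comparisons. These choices determine the value of $\phi$ at $\ell$ and at every $\ell-\mathbf e^j$. Keep the choices that make $\ell$ feasible. Minimality then says that $\ell$ vanishes on a prescribed set of coordinates, which is a condition on the separate items.

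It remains to replace comparisons by keys. After a shift, each comparison has the form $f<g$ for non-negative integers of polynomial length. This holds if and only if, at some binary position, $f$ has 0, $g$ has 1, and all higher bits agree. A test consists of a case and one such position for each comparison. It discards items that fail their own conditions or have the wrong bit at one of these positions. The key of any other item is the list of its strings of higher bits. □

**Proof of Theorem 4.** For each test, store the keys in a trie, with a list of left items and a list of right items at every key. Also maintain the list of keys at which both lists are non-empty. An item can be inserted or deleted in time $L^{O(m)}$.

By Lemmas 3 and 4, this structure either supplies a new solution in polynomial time or shows that none is left. The $k$th solution changes $O(n)$ boxes in each partition, and each partition has $O(nk)$ boxes. So at most $k^{\lceil m/2\rceil-1}(2n)^{O(m)}$ items need to be updated. □

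### A circuit as one inequality

Combining equations as the digits of one number is classical. The point of the next lemma is that, when the gates are taken in topological order, their variables contribute only a linear factor to the number of minimal solutions.

Our circuits consist of NAND gates, and every input feeds some gate. The inputs and gate outputs of a circuit are distinct binary variables, called its *wires*. To a gate with inputs $u,v$ and output $o$ we attach a private binary variable $y$ and the equation

$$u+v+2o+y=3.$$

For given $u,v$ it has exactly one solution $(o,y)$, and in this solution $o=\mathrm{NAND}(u,v)$. If $g_1,\dots,g_\gamma$ are the left-hand sides in topological order, put

$$f=\sum_{q=1}^\gamma4^{\gamma-q}g_q,\qquad b=4^\gamma-1.$$

**Lemma 5** *We have $f(x)=b$ if and only if all gate equations hold. If the circuit has at most $s$ inputs, then $f(x)\ge b+1$ has at most $4\gamma2^s$ minimal solutions.*

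**Proof.** We have $f-b=\sum_q4^{\gamma-q}(g_q-3)$ and $|g_q-3|\le3$. So $f-b$ has the sign of the first non-zero difference $g_q-3$, which proves the first claim.

Let $x$ be a minimal solution, with first non-zero difference at gate $q$. By minimality, $x$ vanishes on all variables not occurring in $g_1,\dots,g_q$. The first $q-1$ equations hold. Hence $x$ is determined by $q$, its values on the inputs, and the variables $o,y$ of gate $q$. □

Now let several circuits share wires. An output of one may be an input or an output of another. Call $x$ *consistent* if it satisfies the gate equations of all the circuits.

**Lemma 6** *Given $m$ circuits with at most $s$ inputs each and $\Gamma$ gates in total, one can construct in polynomial time a disjunction of $m$ monotone linear inequalities with the following property. Its minimal solutions are all the consistent vectors, together with at most $4\Gamma2^s$ other vectors.*

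*Given also a linear equation $g(x)=\tau$ with non-negative integer data, the first inequality can be replaced by a conjunction of two. The same statement then holds for the consistent vectors satisfying this equation.*

**Proof.** Let $f_i,b_i$ belong to the $i$th circuit, and put

$$M=1+\sum_{i\ge2}b_i,\qquad F=Mf_1+\sum_{i\ge2}f_i,\qquad \beta=Mb_1+\sum_{i\ge2}b_i.$$

Consider the disjunction

$$\big(F(x)\ge\beta\big)\ \vee\ \bigvee_{i=2}^m\big(f_i(x)\ge b_i+1\big).$$

Suppose that its last $m-1$ inequalities fail. Then $-M<\sum_{i\ge2}(f_i-b_i)\le0$. Consequently $F>\beta$ if and only if $f_1>b_1$, and $F=\beta$ if and only if $x$ is consistent. So the feasible vectors are the consistent ones and those with $f_i>b_i$ for some $i\in[m]$.

Every variable has a positive coefficient in some $f_i$. Hence all vectors strictly below a consistent vector are infeasible. Any other minimal feasible vector is a minimal solution of some $f_i\ge b_i+1$, and Lemma 5 bounds their number.

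For the second statement let $D=g(1,\dots,1)+\tau+1$, and replace $F\ge\beta$ by

$$(DF+g\ge D\beta+\tau)\ \wedge\ (DF-g\ge D\beta-\tau).$$

The coefficients are non-negative, because those of $F$ are at least 1. Since $|g-\tau|<D$, this conjunction holds if and only if either $F>\beta$, or $F=\beta$ and $g=\tau$. The preceding argument now applies. □

**Proof of Theorem 5.** Let the items be $\alpha_1,\dots,\alpha_N$ and the target be $\tau$.

(a) Divide the indicator variables $x_j$ of the items into $d$ blocks of size at most $\lceil N/d\rceil$. Make each block the input of a circuit that passes each input through one gate. Apply Lemma 6 with $g=\sum_j\alpha_jx_j$. If the instance is solvable, a solution appears among the first $4N2^{\lceil N/d\rceil}+1$ outputs.

(b) We check the sum modulo random primes, in the spirit of the hashing reductions of [16]. For an integer $q\ge(d-1)^2$, put

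$$\kappa=\frac{q+d-1}{qd+q+d-1},\qquad \lambda=\frac{1-\kappa}{q}.$$

Direct calculation gives

$$1-d\kappa\ge0,\qquad (1-d\kappa)+(d-1)\lambda=\kappa. \tag{4}$$

Divide the items into blocks $I_1,\dots,I_d$ of size $\lfloor\kappa N\rfloor$ and a remainder $I_0$. Choose primes $\pi_1,\dots,\pi_q$ independently and uniformly among the primes up to $2^{\lceil\lambda N\rceil}L^3$.

A non-zero difference between a subset sum and $\tau$ has $O(L)$ prime factors. By Chebyshev's estimate, for large $L$ each $\pi_j$ divides it with probability at most $2^{-\lambda N}$. Call a subset *false* if its sum differs from $\tau$ but is congruent to $\tau$ modulo every $\pi_j$. The expected number of false subsets is at most $2^{N-q\lambda N}=2^{\kappa N}$. With probability at least $3/4$, there are at most $4\cdot2^{\kappa N}$ of them.

We use $d+q$ circuits of polynomial size.

- For $i\le d$, a circuit reads the indicators of $I_i$. For every $j$, it writes the selected sum modulo $\pi_j$, in binary, on a group of wires $z_{ij}$.
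- For $j\le q$, a circuit reads the indicators of $I_0$ and the wires $z_{1j},\dots,z_{d-1,j}$. On the wires $z_{dj}$ it writes the residue modulo $\pi_j$ of
$$\tau-\sum_{l\in I_0}\alpha_lx_l-\sum_{i<d}z_{ij}.$$

All other wires are private. Consistent vectors then correspond bijectively to the subsets whose sum is congruent to $\tau$ modulo every $\pi_j$. By (4), each circuit has at most $\kappa N+O(\log L)$ inputs.

By Lemma 6, with probability at least $3/4$, all but $2^{\kappa N}\mathrm{poly}(L)$ minimal solutions encode true solutions of the instance. Ask for one more output than this bound, and check each output. This decides the instance in time $2^{e\kappa N}\mathrm{poly}(L)$ with one-sided error.

The choice $q=(d-1)^2$ gives $d^2-d+1$ inequalities and $\kappa=1/d$. The choice $d=q=2$ gives four inequalities and $\kappa=3/7$. □

## 4 Applications

**Matroids.** The maximal sets independent in at least one of $m$ matroids are the complements of the minimal sets spanning at least one of the duals. Independence oracles and dual rank oracles simulate each other with polynomial overhead. For fixed $m$, Theorem 2 therefore replaces the quasi-polynomial bound of [2] for this problem by incremental polynomial time. The exponent $\max\{1,m-1\}$ is optimal in the oracle model. By contrast, the maximal sets independent in all $m$ matroids cost polynomial time each, for every fixed $m$ [13].

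**Reliability.** Consider $m$ vertex-disjoint regions of a network, and relays that each control at most one edge in every region. Suppose that the network works when some region has at most its prescribed number of components. This is a disjunction of graphic rank inequalities, and every such disjunction arises in this way. So Theorems 2 and 3 apply to the minimal working sets of relays.

**Enumeration classes.** Assume that, for some $\delta>0$, satisfiability of branching programs has no $2^{\delta N}\mathrm{poly}(S+N)$ algorithm. This follows from ETH, since a CNF has a branching program of linear size. It also follows from exponential hardness of Subset Sum, since a program of polynomial size can add column by column. Under this assumption, the least exponent of the reliability problem above lies between $\delta(m-1)$ and $m-1$, for $m\ge2$. For fixed $m>1+1/\delta$, that problem is then solvable in incremental polynomial time but not with polynomial delay.

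**Scheduling.** A minimal forbidden set is a minimal set of jobs that exceeds the capacity of at least one of $m$ resources [18]. By Theorem 4, these sets can be generated with polynomial delay for two resources. By Theorem 5, polynomial delay for four resources would give a randomized $2^{3N/7}\mathrm{poly}(L)$ algorithm for Subset Sum. We do not settle the case of three resources.

## References

[1] J. C. Bioch and T. Ibaraki, Complexity of identification and dualization of positive Boolean functions, *Information and Computation* 123 (1995) pp. 50–63.

[2] E. Boros, K. Elbassioni, V. Gurvich and L. Khachiyan, Generating all minimal integral solutions to AND-OR systems of monotone inequalities: conjunctions are easier than disjunctions, DIMACS Technical Report 2005-12.

[3] E. Boros, K. Elbassioni, V. Gurvich, L. Khachiyan and K. Makino, Dual-bounded generating problems: all minimal integer solutions for a monotone system of linear inequalities, *SIAM Journal on Computing* 31 (2002) pp. 1624–1643.

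[4] F. Capelli and Y. Strozecki, Incremental delay enumeration: space and time, *Discrete Applied Mathematics* 268 (2019) pp. 179–190.

[5] S. A. Cook and P. McKenzie, Problems complete for deterministic logarithmic space, *Journal of Algorithms* 8 (1987) pp. 385–394.

[6] I. Doron-Arad, A. Kulik and H. Shachnai, You (almost) can't beat brute force for 3-matroid intersection, arXiv:2412.02217.

[7] R. L. Graham and N. J. A. Sloane, Lower bounds for constant weight codes, *IEEE Transactions on Information Theory* 26 (1980) pp. 37–43.

[8] V. Gurvich and L. Khachiyan, On generating the irredundant conjunctive and disjunctive normal forms of monotone Boolean functions, *Discrete Applied Mathematics* 96–97 (1999) pp. 363–373.

[9] E. Horowitz and S. Sahni, Computing partitions with applications to the knapsack problem, *Journal of the ACM* 21 (1974) pp. 277–292.

[10] P. M. Jensen and B. Korte, Complexity of matroid property algorithms, *SIAM Journal on Computing* 11 (1982) pp. 184–190.

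[11] D. E. Knuth, The asymptotic number of geometries, *Journal of Combinatorial Theory, Series A* 16 (1974) pp. 398–400.

[12] Y. Kobayashi, K. Kurita and K. Wasa, An ETH-based quasipolynomial lower bound for Dualization, arXiv:2610.11473.

[13] E. Lawler, J. K. Lenstra and A. H. G. Rinnooy Kan, Generating all maximal independent sets: NP-hardness and polynomial-time algorithms, *SIAM Journal on Computing* 9 (1980) pp. 558–565.

[14] A. Mary, Lower bounds for minimal-transversal enumeration of bounded-dimension hypergraphs and the maximum minimal hitting set problem, arXiv:2610.28012.

[15] OpenAI, Subset Sum in time $O(2^{0.49n})$, preprint, github.com/openai/math, October 2026.

[16] M. Pătraşcu, Towards polynomial lower bounds for dynamic problems, in *Proc. STOC 2010*, pp. 603–610.

[17] M. Pătraşcu and R. Williams, On the possibility of faster SAT algorithms, in *Proc. SODA 2010*, pp. 1065–1075.

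[18] F. Stork and M. Uetz, On the generation of circuits and minimal forbidden sets, *Mathematical Programming* 102 (2005) pp. 185–203.

[19] A refutation of #ETH via ring CSPs, and its algorithmic consequences, preprint, arXiv:2612.34699.
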